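# HOW SIMPLY CAN THE LEARNING DURATION BE BOUNDED IN INTERFERENCE GAMES?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the Su–van der Schaar bound on the number of observations that fictitious play needs in the two-user OR-channel interference game. The opponent draws its actions independently from a fixed distribution on a finite set. First, we show by comparing two actions that beliefs close to this distribution have only acceptable best responses. Next, we apply Jensen's inequality to the average of the beliefs that err in one direction. The resulting outage bound has the original exponent, but its polynomial prefactor is replaced by 2. The proof holds for every utility that is continuous and concave in the learner's scalar action, and for every rule that selects a best response.

***Index Terms*—**Fictitious play, OR interference channel, learning duration

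## 1. INTRODUCTION

A user who shares a channel with an unknown competitor has to observe that competitor before choosing a good transmission strategy. Fictitious play [2] does so by responding optimally to the observed action frequencies. For the OR channel with a stationary opponent, Su and van der Schaar [1] bounded the number of observations that keeps the performance loss below a tolerance with a prescribed probability. Their proof uses the derivative of the rate to show that a certain polytope of beliefs has small loss. It then inscribes a Kullback-Leibler (KL) ball in the polytope and quotes a method-of-types estimate for the probability of leaving the ball. We know of no other proof of their result.

Several ideas from other areas are relevant. Csiszár [3] bounded the probability of an event through the average empirical distribution on that event; a recent account is [4, Theorem 3]. Treating overestimates and underestimates separately is classical in one-dimensional convex estimation [5], and it is combined with Hoeffding-type bounds in [6][7]. The behavior of an optimal scalar decision under mixtures of beliefs is studied in the theory of elicitation [8]. These ideas are not ours, and the polytope and its exponent are those of [1].

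In contrast to [1], this paper never estimates the probability of leaving the KL ball. A scalar action can only be too large or too small, and for each kind of error it suffices to show that a single belief, the average one, lies outside the ball. The argument needs no derivatives, no uniqueness of best responses, no counting of types and no large deviations theorem. Its only tools are the convexity of the KL distance, Jensen's inequality, and the fact that a concave function rises up to a maximizer and falls after it. We obtain the main result of [1], its Proposition 2, with a smaller bound, together with the extension to concave utilities mentioned in its footnote.

## 2. SYSTEM MODEL

Two users send independent Bernoulli inputs, and both receive the OR of these inputs. The learner chooses its input parameter $p\in[0,1]$. The opponent chooses its parameter $a$ from a finite set $A\subset[0,1]$ with $k=|A|\ge2$. When interference is treated as noise, the learner's rate is

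$$R(p,a)=H\big(a+(1-a)p\big)-(1-p)H(a), \tag{1}$$

where $H$ is the binary entropy function. Logarithms are to base 2.

The first term of (1) is a concave function of an affine function of $p$, and the second is affine in $p$. Hence **$R(\cdot,a)$ is continuous and concave on $[0,1]$ for every $a\in A$.** This is the only property used in Propositions 1 and 2, so $R$ may be any utility that has it.

A *belief* is a probability mass function (pmf) on $A$. We write $e_a$ for the point mass at $a$, and $D(\gamma\|g)=\sum_a\gamma(a)\log\big(\gamma(a)/g(a)\big)$ for the KL distance.

## 3. LEARNING IN INTERFERENCE GAMES

### 3.1. Fictitious Play

For a belief $\gamma$, define

$$f_\gamma(p)=\sum_{a\in A}\gamma(a)R(p,a), \tag{2}$$

and let $b(\gamma)$ be a maximizer of $f_\gamma$, selected by an arbitrary fixed rule. The function $f_\gamma$ is linear in $\gamma$ and concave in $p$. By concavity,

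$$f_\gamma \text{ is nondecreasing on } [0,b(\gamma)] \text{ and nonincreasing on } [b(\gamma),1]. \tag{3}$$

Let $g$ be the opponent's true pmf. A learner with belief $\gamma$ plays $b(\gamma)$ and earns $U(\gamma)=f_g(b(\gamma))$. This is the meaning of $U_i(\gamma)$ in the proof of [1, Proposition 1]. Under fictitious play, the belief after $n$ observations is their empirical pmf $\gamma^n$.

### 3.2. Stationary Opponent

Suppose the observations are independent with pmf $g$. Given a tolerable loss $\Delta_u>0$ and an outage probability $\delta_u\in(0,1)$, we seek $n$ such that

$$\mathrm{Prob}\big(U(g)-U(\gamma^n)\ge\Delta_u\big)\le\delta_u. \tag{4}$$

Define the set of *acceptable actions*

$$J=\{p\in[0,1]: f_g(p)>U(g)-\Delta_u\}.$$

Since $f_g$ is concave, $J$ is an interval, and it contains $b(g)$. An outage occurs exactly when $b(\gamma^n)\notin J$, that is, when $b(\gamma^n)$ lies to the right or to the left of $J$. We proceed in three steps, the first of which only recalls definitions.

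*1) Extreme Points and the Exponent*

For each ordered pair $m=(a,a')$ of distinct actions, start at $g$ and move mass from $a$ to $a'$ until the loss reaches $\Delta_u$ or the mass runs out. Formally,

$$t_m=\inf\big\{t\in[0,g(a)]: b\big(g+t(e_{a'}-e_a)\big)\notin J\big\},\qquad \gamma_m=g+t_m(e_{a'}-e_a), \tag{5}$$

with $t_m=g(a)$ if the set is empty. These are the $k(k-1)$ extreme points of [1, (8)–(10)], where the step in (10) is taken in the negative direction. By (5) and $b(g)\in J$,

$$b\big(g+\tau(\gamma_m-g)\big)\in J\qquad\text{for } 0\le\tau<1. \tag{6}$$

Let $\mathcal B$ be the convex hull of the $\gamma_m$. It contains $g$, which lies between the points for $(a,a')$ and $(a',a)$. Let $\mathcal S(\mathcal B)$ be the boundary of $\mathcal B$ in the hyperplane $\sum_a\gamma(a)=1$. The exponent of [1, (11)], written $\delta_{D_{\min}}$ there, is

$$D_{\min}=\min_{z\in\mathcal S(\mathcal B)}D(z\|g). \tag{7}$$

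*2) Best Responses inside the KL Ball*

**Proposition 1:** If $D(\gamma\|g)<D_{\min}$, then every maximizer of $f_\gamma$ lies in $J$.

*Proof:* We may assume $\gamma\ne g$. Let $z\in\mathcal S(\mathcal B)$ be the last point of $\mathcal B$ on the half-line from $g$ through $\gamma$. If $z$ were on the segment $[g,\gamma]$, convexity would give $D(z\|g)\le D(\gamma\|g)<D_{\min}$, contrary to (7). Hence $\gamma=g+\tau^2(z-g)$ for some $0\le\tau<1$. Write $z$ as a convex combination $\sum_m w_m\gamma_m$, and put $v_m=g+\tau(\gamma_m-g)$. Then

$$\gamma=(1-\tau)\,g+\tau\sum_m w_mv_m. \tag{8}$$

Let $s$ be the largest of the actions $b(g)$ and $b(v_m)$. By (6), $s\in J$. Take any $r$ to the right of $J$. We have $f_{v_m}(s)\ge f_{v_m}(r)$ by (3), and $f_g(s)>f_g(r)$ because $s\in J$ and $r\notin J$. Averaging with the weights in (8) gives $f_\gamma(s)>f_\gamma(r)$, so $r$ is not a maximizer. Points to the left of $J$ are excluded symmetrically. ■

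*3) Sufficient Observation Duration*

Following [1], define

$$Q(x,y,z)=\min\Big\{n:\tbinom{n+y-1}{y-1}2^{-nx}\le z\Big\}.$$

The main result of [1] states that $Q(D_{\min},k,\delta_u)$ bounds the smallest $n$ satisfying (4). When $D_{\min}=0$, this bound is infinite and asserts nothing.

**Proposition 2:** Let each $R(\cdot,a)$ be continuous and concave on $[0,1]$, and let the observations be independent with pmf $g$ on the finite set $A$. Then for every $n\ge1$,

$$\mathrm{Prob}\big(U(g)-U(\gamma^n)\ge\Delta_u\big)\le 2\cdot2^{-nD_{\min}}. \tag{9}$$

Consequently, if $D_{\min}>0$, then (4) holds for every $n\ge N^*$, where

$$N^*=\left\lceil\frac{\log(2/\delta_u)}{D_{\min}}\right\rceil\le Q(D_{\min},k,\delta_u). \tag{10}$$

*Proof:* Let $E$ be the set of observation sequences $x=(x_1,\dots,x_n)$ of positive probability for which $b(\gamma^n)$ lies to the right of $J$. By symmetry, (9) follows once we show that $\mathrm{Prob}(E)\le2^{-nD_{\min}}$. Assume that $E$ is nonempty, and define the average belief

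$$\bar\gamma=\mathbb E[\gamma^n\mid E].$$

Let $r$ be the smallest value of $b(\gamma^n)$ on the finite set $E$. By (3), each $f_{\gamma^n}$ arising on $E$ is nondecreasing on $[0,r]$, and so is their average $f_{\bar\gamma}$. Thus $\max\{r,b(\bar\gamma)\}$ is a maximizer of $f_{\bar\gamma}$ to the right of $J$. Proposition 1 gives $D(\bar\gamma\|g)\ge D_{\min}$.

The likelihood ratio $\Lambda(x)=\prod_{t=1}^n\bar\gamma(x_t)/g(x_t)$ is positive and finite on $E$. There it satisfies $\log\Lambda=n\sum_a\gamma^n(a)\log\big(\bar\gamma(a)/g(a)\big)$, with the sum taken over the support of $\bar\gamma$. Hence $\mathbb E[\log\Lambda\mid E]=nD(\bar\gamma\|g)$, and Jensen's inequality yields

$$1\ \ge\ \sum_{x\in E}\prod_{t=1}^n\bar\gamma(x_t)\ =\ \mathrm{Prob}(E)\,\mathbb E[\Lambda\mid E]\ \ge\ \mathrm{Prob}(E)\,2^{nD(\bar\gamma\|g)}\ \ge\ \mathrm{Prob}(E)\,2^{nD_{\min}}. \tag{11}$$

This proves (9), and therefore (4) for $n\ge N^*$.

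Finally, any $n$ satisfying the inequality that defines $Q(D_{\min},k,\delta_u)$ is positive, since $\delta_u<1$. For such $n$ we have $\binom{n+k-1}{k-1}\ge2$, so $n\ge N^*$. ■

The bound $\mathrm{Prob}(E)\le2^{-nD(\bar\gamma\|g)}$ derived in (11) is Csiszár's inequality [3][4]. The proof is now complete, and it does not depend on the following remarks.

*Remark 1:* The size of $A$ enters $N^*$ only through $D_{\min}$. The explicit dependence of $Q$ on $k$ comes from counting types and is unnecessary. As in [1], the exponent depends on the true pmf $g$.

*Remark 2:* The constant 2 in (9) cannot be lowered for general concave utilities. Take $A=\{0,1\}$, $R(p,a)=-(p-a)^2$, $g$ uniform and $\Delta_u=1/4$. The loss is $(\gamma(1)-1/2)^2$, so $\mathcal B$ is the whole simplex and $D_{\min}=1$. An outage occurs exactly when all observations agree, which has probability $2\cdot2^{-n}$.

*Remark 3:* In the OR channel, $D_{\min}>0$ whenever $g$ has full support, which can be arranged by deleting unused actions. Indeed, $0\le R\le1$, so moving mass $t$ changes $f_g$ by at most $t$ at each point and causes a loss of at most $2t$. Thus $t_m\ge\min\{g(a),\Delta_u/2\}>0$ for every $m=(a,a')$. It follows that $g$ is interior to $\mathcal B$, and the minimum in (7) is positive.

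*Remark 4:* The auxiliary Proposition 1 of [1] also follows wherever the best response is unique. The argument from (8) onward shows that $b(g+\tau^2(z-g))\in J$ for all $z\in\mathcal B$ and $0\le\tau<1$. As $\tau\to1$, any limit point of these actions maximizes $f_z$, by continuity. Hence $U(g)-U(z)\le\Delta_u$ if $f_z$ has a unique maximizer. For (1), $f_z$ is strictly concave unless $z$ is the point mass at $a=1$.

### 3.3. Adaptive Opponent

In [1, Section 3.3], the opponent's state $j$ consists of the learner's last $N_h$ actions, taken from a finite set. In state $j$ the opponent makes a fresh draw from a pmf $g_j$, and the learner keeps one empirical pmf for each state.

If the initial state and the learner's action sequence are fixed in advance, the visits to each state are deterministic. The observations made in state $j$ are then independent with pmf $g_j$. Suppose every $g_j$ has a positive exponent, and let $N_j^*$ be the corresponding value of (10). By Proposition 2, any such sequence that collects at least $N_j^*$ observations in each state $j$ meets the per-state guarantee of [1, (18)]. The numbers $N_j^*$ can therefore replace the visit requirements used in [1].

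## 4. NUMERICAL RESULTS

The example in [1] has $A=\{0.05,0.5,0.95\}$, $g=(0.3,0.4,0.3)$, $\Delta_u=10^{-4}$ and $\delta_u=10^{-2}$. Its reported exponent is $D_{\min}=0.041233$. Substituting this value in (10) gives $N^*=\lceil\log(200)/0.041233\rceil=186$. Table I compares this with the figures reported in [1]. We have taken the exponent and those figures as given and have run no new simulations.

| Bound reported in [1] | Bound (10) | Monte Carlo value reported in [1] |
|:---:|:---:|:---:|
| 582 | 186 | 150 |

Table I. Learning duration in the example of [1]

## 5. CONCLUSIONS

This paper gives an elementary proof of the learning-duration bound of [1] for a stationary opponent with finitely many actions. When the utility is continuous and concave in a scalar action, errors have two directions, and each is controlled by one average belief. For a positive exponent $D_{\min}$, this shows that $\lceil\log(2/\delta_u)/D_{\min}\rceil$ observations suffice, which never exceeds the original bound.
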